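# When a Credit Followed by Tapering Discounts Is the Exactly Optimal Express Lane Subsidy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agencies subsidize low-income access to tolled express lanes with travel credits or toll discounts. Chiu, Jalota and Pavone gave conditions under which discounts do at least as well as credits when revenue is weighted at least as heavily as eligible users' costs. They also asked whether hybrids can do better. We study the opposite, equity-weighted regime and optimize over all subsidy programs without cash grants, including lotteries, passes and nonlinear tariffs.

We consider one express lane with the same toll and flows in each of $T\ge2$ periods. Each eligible user privately knows her $T$ values of time in advance. These are i.i.d., with a hazard rate that is nondecreasing and log-concave up to the value at which she would pay the full toll. We prove that, if eligible users average at most $T-1$ express trips, an exactly optimal program is a *tapered credit*: some free trips, followed by discounts that shrink with each further trip. For credits worth a non-integer number of trips, we find the exact revenue weight up to which a plain credit is optimal. A flat discount that excludes some trips is optimal only when the two weights are equal. The result solves a $T$-dimensional screening problem for every $T$.

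## 1 Introduction

Tolled express lanes allocate fast travel by willingness to pay. Two subsidies are used to keep them accessible to low-income travelers. Under *credit-based* congestion pricing (CBCP), each eligible user receives an allowance that can be spent only on tolls. Under *discount-based* congestion pricing (DBCP), she pays a fixed fraction of the toll.

Chiu, Jalota and Pavone [5] compare the two using a societal cost with weight $\lambda_E$ on eligible users' costs and weight $\lambda_R$ on revenue. On corridors where eligible users are priced out without a subsidy, they show that DBCP does at least as well as CBCP if $\lambda_R\ge\lambda_E$. For $\lambda_R<\lambda_E$, they exhibit single-period instances in which CBCP wins. They leave open whether combining the instruments does better [5, Sec. 6.3].

The regime $\lambda_R<\lambda_E$ describes an agency that values a dollar more in a low-income user's hands than in its own. Such an agency need not confine itself to credits and discounts. It could sell passes, run lotteries, or offer any menu of plans. Finding the best program is a screening problem with one dimension of private information per period. Such problems rarely have explicit solutions: a revenue-maximizing seller of just two goods may need a continuum of lotteries [6].

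**Contributions:** We solve this problem for one express lane with a stationary toll and stationary flows, among all programs without cash grants. Users know their values of time (VoTs) in advance. VoTs are i.i.d. across $T\ge2$ periods, with a hazard rate that is nondecreasing and log-concave over the relevant range (Assumption 1). Writing $\rho=\lambda_R/\lambda_E$, we show the following in this setting.

1. Let $\rho\le1$. Any program under which each eligible group averages at most $T-1$ express trips can be replaced by tapered credits with the same toll, the same lane flows and no higher societal cost (Thm. 5.1). The discounts solve $T$ scalar problems that share one multiplier.

2. A plain credit worth a non-integer number $B<T-1$ of trips is optimal among all programs with the same usage if and only if $\rho$ is at most an explicit threshold (Cor. 5.3). As $T$ grows with the credit covering a fixed share of periods, larger than the unsubsidized share, the threshold tends to $1-\alpha$. Here $\alpha$ is the flat discount that produces the same share.

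3. A positive flat discount that still excludes some trips is optimal if and only if $\rho=1$ (Prop. 5.4).

4. Suppose the hazard condition holds on the whole support, payments have no social value, and no access is sold outside the program. Then letting each user pick any $k$ of the $T$ periods for free is exactly optimal among mechanisms with the same usage (Cor. 5.5).

Sec. 2 reviews related work and Sec. 3 gives the model. Sec. 4 constructs the tapered credit. Sec. 5 compares it with all other programs, and Sec. 6 concludes. The appendices contain the full proofs.

## 2 Related Work

Jalota, Lazarus, Bayen and Pavone [13] introduced the multi-period CBCP model on a single highway segment. Chiu, Jalota and Pavone [5] extended it to networks and compared it with DBCP. In both papers the agency knows each group's VoT in each period and optimizes within a fixed class of policies. We keep the societal cost of [5], make VoTs private, and remove the restriction on the class. Our comparison holds tolls and lane flows fixed, as theirs does.

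With one-dimensional types, allocation is well understood when payments are wasted [11] or are worth less to the designer than to recipients [1]. Kang and Watt [14] let recipients top up in a private market, as our users can by paying the full toll.

Less is known with multidimensional types. Jackson and Sonnenschein [12] show that quotas are asymptotically efficient, and Frankel [7] gives conditions under which ranking rules are max-min optimal. Goldner, Lundy and Tsilivis [9] and Cai, Li and Wu [3] obtain constant-factor approximations of consumer surplus.

Three exact results are closest to ours. Miralles [16] treats two goods without transfers. Tokarski [19] characterizes when a menu of single-good options is optimal without transfers, in a model where individual quantities are uncapped. Noda and Okada [17] reduce money burning with i.i.d. values and *unit demand* to a one-dimensional problem in the highest value. Our users have additive values and may take many trips, so the optimal allocation can depend on every order statistic. We also allow every revenue weight $\rho\in[0,1]$. To our knowledge, no exact solution for general $T$ was known in this setting.

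For revenue maximization, prices that depend only on the number of goods are optimal for uniform values [8, 21] and certain other distributions [4]. Several of our tools come from the revenue literature:

- Pricing each increment separately is Wilson's demand profile method [20].
- The passage to ordered types appears in Bikhchandani and Mishra [2].
- Certifying optimality by a vector field, with ironing, follows Rochet and Choné [18] and Daskalakis, Deckelbaum and Tzamos [6].
- Moving types along conditional quantiles follows Haghpanah and Hartline [10] and Noda and Okada [17].

The new ingredients are the explicit certificates in App. A and the order-statistic inequality that supports them.

## 3 Subsidy Programs

### 3.1 Setup

A highway segment has a tolled express lane and a free general-purpose (GP) lane. The travel time on each lane depends on its flow. Non-atomic users travel once in each period $t\in\{1,\dots,T\}$, where $T\ge2$. Ineligible users pay the full toll and choose the cheaper lane in each period.

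Eligible users belong to finitely many observable groups, such as income brackets. Group $g$ has mass $d^g$. Each member has a vector $V=(V_1,\dots,V_T)$ of VoTs, drawn i.i.d. from a distribution $F^g$ on $[0,\infty)$ with a density and a finite mean. She is risk neutral and, as in [5], knows $V$ from the start. The agency knows only $F^g$.

**Definition 3.1 (Subsidy Program).** A subsidy program offers each eligible group a compact menu $M\subset[0,1]^T\times[0,\infty)$ containing $(0,0)$. A user who selects $(q,\pi)$ pays $\pi$ and receives express lane access in period $t$ with probability $q_t$. When she does not receive access, she may buy it at the full toll.

This covers any voluntary scheme without cash grants, since a user's strategy in such a scheme determines access probabilities and an expected payment. As in [5, 13], $q_t$ may also be read as a fraction of a trip.

**Definition 3.2 (Stationary Equilibrium).** In an equilibrium, every user minimizes her cost given the travel times generated by all users' choices. An equilibrium is *stationary* if the toll $\tau$, the lane flows and the total eligible express flow are the same in all periods, and the express lane saves time $\Delta>0$.

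Fix a stationary equilibrium and one group, and drop the superscript $g$. Let $\bar p=\tau/\Delta$, the VoT at which the full toll becomes worth paying. Compared with always using the GP lane, a user of type $v$ saves $\Delta\,u(v)$, where

$$u(v)=\max_{(q,\pi)\in M}\big\{q\cdot(v\wedge\bar p)-\pi/\Delta\big\}+\sum_t(v_t-\bar p)^+. \tag{3.1}$$

Here $v\wedge\bar p$ is the coordinatewise minimum.

The function $u$ is a maximum of affine functions, one for each plan available to the user. It is therefore convex, with $u(0)=0$ and $\nabla u\in[0,1]^T$. For almost every $v$, the user's access probabilities are $\nabla u(v)$ and her total payment is $\Delta(v\cdot\nabla u-u)\ge0$.

Let $\mathcal U$ be the set of functions of the form (3.1). It is closed under permuting periods. It is also convex, because a Minkowski average of menus yields the average of their functions.

### 3.2 CBCP, DBCP, and Tapered Credits

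**Definition 3.3 (Tapered Credit).** A tapered credit consists of a number $B\in[0,T]$ and discounts $1\ge\alpha_1\ge\dots\ge\alpha_T\ge0$. A user's first $B$ express trips are free. Any part of her $k$-th trip that the credit does not cover is charged at the rate $(1-\alpha_k)\tau$.

DBCP is the case with $B=0$ and equal discounts. CBCP, with out-of-pocket payments allowed as in [5, App. C.1], is the case with all discounts zero.

Let $X_1\ge\dots\ge X_T$ be the user's VoTs in decreasing order, and let $p_k=(1-\alpha_k)\bar p$. Marginal values fall and marginal prices rise with the number of trips. Hence a tapered credit yields

$$u(V)=\sum_k\big[\theta_kX_k+(1-\theta_k)(X_k-p_k)^+\big],\qquad \theta_k=\min\{1,(B-k+1)^+\}. \tag{3.2}$$

### 3.3 Societal Cost Objective

Following [5], the societal cost is

$$\lambda_E\cdot(\text{eligible users' costs})+\lambda_I\cdot(\text{ineligible users' costs})-\lambda_R\cdot(\text{revenue}).$$

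We take $\lambda_E>0$ and $\lambda_I,\lambda_R\ge0$, and set $\rho=\lambda_R/\lambda_E$. Define

$$W(u)=\mathbb E\big[(1-\rho)\,u(V)+\rho\,V\cdot\nabla u(V)\big],\qquad N(u)=\mathbb E\Big[\sum_t\partial_tu(V)\Big].$$

For fixed lane flows, a group contributes a constant minus $\lambda_Ed\,\Delta\,W(u)$ to the societal cost. Its *usage* $N(u)$ is its average number of express trips. Since users can pay the full toll, $N(u)\ge T(1-F(\bar p))$.

We call $u$ *optimal* if it maximizes $W$ among all members of $\mathcal U$ with the same usage.

## 4 Tapered Credit Computation

### 4.1 Key Assumption and Its Implications

Let $f$ be the density of $F$, and let $\underline v\ge0$ be the lower end of its support. Write $\bar F=1-F$ and $h=f/\bar F$.

**Assumption 1.** We have $\underline v<\bar p$. On $(\underline v,\bar p]$, the hazard rate $h$ is positive, continuously differentiable, nondecreasing and log-concave.

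The assumption holds for every $\bar p>\underline v$ for the following distributions and their upward shifts:

- exponential distributions;
- Weibull and gamma distributions with shape at least one;
- logistic and normal distributions truncated at zero.

In the gamma and normal cases, $1/h(x)=\int_0^\infty f(x+s)/f(x)\,ds$ is an integral of nonincreasing log-convex functions of $x$. In the other cases $h$ is explicit. A lognormal distribution qualifies if $\bar p$ is at most the mode of its hazard rate, because $\log h$ is then increasing and concave in $\log x$.

By (3.1), changing $F$ above $\bar p$ leaves $N$ unchanged and shifts $W$ by a constant independent of $u$. We may therefore extend $\log h$ linearly beyond $\bar p$, and assume that the conditions hold on all of $(\underline v,\infty)$.

Let $F_k$, $\bar F_k$ and $f_k$ be the distribution function, survival function and density of $X_k$. On $(\underline v,\infty)$, define

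$$m=\bar F/f,\qquad r=F/f,\qquad \gamma=h'/h,\qquad m_k=\bar F_k/f_k.$$

**Lemma 4.1.** *Under Assumption 1:*

1. *$m$ is convex and nonincreasing, and $r$ is nondecreasing.*
2. *Each $m_k$ is convex and nonincreasing, and $m_k/m$ is nonincreasing.*
3. *For $k<T$, the difference $m_k-m_{k+1}$ is positive and nonincreasing. Moreover, $m_k$ is strictly decreasing and $m_k(x)\to\infty$ as $x\downarrow\underline v$.*

The proofs for this section are in App. B.

### 4.2 Pricing Each Trip Separately

Let $\rho<1$ and $\sigma=\rho/(1-\rho)$. Given a multiplier $c$ on usage, set $L(x)=c-\sigma x$ and

$$J(u)=\frac{W(u)}{1-\rho}-cN(u)=\mathbb E\Big[u(V)-\sum_tL(V_t)\,\partial_tu(V)\Big]. \tag{4.1}$$

A term $(X_k-p)^+$ in $u$ contributes $\int_p^\infty(\bar F_k-Lf_k)$ to $J$. The best price for the $k$-th trip, taken in isolation, therefore minimizes

$$\Sigma_k(p)=\int_0^p(\bar F_k-Lf_k)\qquad\text{over }p\in[0,\bar p]. \tag{4.2}$$

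From now on, $p_k$ denotes the largest minimizer.

We have $\Sigma_k(p)=p$ on $[0,\underline v]$. Above $\underline v$, we have $\Sigma_k'=f_k\phi_k$, where $\phi_k=m_k-L$ is convex. Call $p\in(\underline v,\bar p]$ *$k$-critical* if one of the following holds:

- $p<\bar p$, $\phi_k(p)=0$ and $\phi_k'(p)\ge0$;
- $p=\bar p$ and $\phi_k(p)\le0$.

**Lemma 4.2.** *Under Assumption 1, for each $\sigma\ge0$ there are numbers $c_1>\dots>c_T$ such that zero minimizes $\Sigma_k$ if and only if $c\le c_k$. If $c\ge c_{T-1}$, then:*

1. *$\Sigma_k$ has a nonzero minimizer if and only if $c\ge c_k$. That minimizer is unique and $k$-critical.*
2. *$p_1\le\dots\le p_T$, with $p_k<p_{k+1}$ whenever $0<p_k<\bar p$.*

For $c\ge c_{T-1}$, let $K=|\{k:c<c_k\}|$, so $K\le T-2$. A *candidate* for $c$ is the tapered credit with prices $p_1,\dots,p_T$ and $B=K$. If $c=c_{K+1}$, we allow any $B\in[K,K+1]$. All candidates for the same $c$ have the same value of $J$.

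**Proposition 4.3.** *Under Assumption 1 and $\rho<1$, every $N\in[T\bar F(\bar p),\,T-1]$ is the usage of a candidate for some $c\ge c_{T-1}$.*

## 5 Comparison with All Subsidy Programs

### 5.1 Main Result

**Theorem 5.1.** *Let $\lambda_R\le\lambda_E$. Consider a stationary equilibrium of any subsidy program. Suppose that each eligible group satisfies Assumption 1 and has usage at most $T-1$. Then there are tapered credits, one per group, that admit an equilibrium with:*

1. *the same toll, lane flows and ineligible flows;*
2. *the same usage by each eligible group;*
3. *a societal cost that is no higher.*

*Each group's tapered credit is optimal in the sense of Sec. 3.3. It is a candidate from Sec. 4.2 if $\lambda_R<\lambda_E$, and a flat discount if $\lambda_R=\lambda_E$.*

The replacement preserves every constraint on tolls, ineligible flows and total eligible flows, including all the side constraints in [5]. It requires no assumption on the travel time functions, on the ineligible population or on $\lambda_I$.

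**Remark 1.** The proof treats each group separately, so it allows group-specific weights $\lambda_E^g\ge\lambda_R$. It also covers a corridor with several origin-destination pairs, provided that each eligible user must keep one lane for her whole trip. In that case $\tau$ and $\Delta$ are summed along the group's route.

### 5.2 Proof of Thm. 5.1

The main step shows that pricing each trip separately loses nothing against arbitrary menus.

**Lemma 5.2 (Main Lemma).** *Under Assumption 1, if $\rho<1$ and $c\ge c_{T-1}$, then every candidate for $c$ maximizes $J$ over $\mathcal U$.*

*Proof Sketch.* Let $w$ be the difference between a competing function $u$ and the candidate's. Consider the types who take exactly $k$ trips under the candidate. A competitor can only reduce their access in their best $k$ periods and increase it in the others. This fixes the sign of every partial derivative of $w$.

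Where the $k$-th trip has a positive price, we integrate $w$ by parts against an explicit vector field. Every interior term then has the right sign, and two boundary terms remain (Lemma A.1).

Where users take only free trips, these signs are not enough. We also use the fact that the competitor's payments are nonnegative, with a multiplier that depends on one order statistic (Lemmas A.2–A.4). The boundary terms of adjacent regions cancel. For the full proof, see App. A. ∎

*Proof of Thm. 5.1.* Fix a group with function $u$ and usage $N\in[T\bar F(\bar p),T-1]$.

If $\rho<1$, Prop. 4.3 gives a candidate $u^\star$ with usage $N$. Lemma 5.2 and (4.1) then give $W(u)\le W(u^\star)$.

If $\rho=1$, choose $p\le\bar p$ with $T\bar F(p)=N$. Then

$$W(u)-pN=\mathbb E\sum_t(V_t-p)\,\partial_tu\le\mathbb E\sum_t(V_t-p)^+,$$

and the flat price $p$ attains this bound.

Make this replacement in every group, keeping the toll and the ineligible users' choices. By symmetry, group $g$ now sends flow $d^gN^g/T$ to the express lane in each period. By stationarity, these flows sum to the original eligible express flow. Travel times are thus unchanged, so every user is best responding. By Sec. 3.3, the societal cost has not increased. ∎

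### 5.3 When CBCP or DBCP Alone Is Optimal

The proofs for this subsection are in App. C.

**Corollary 5.3.** *Suppose Assumption 1 holds and $k-1<B<k$ for an integer $1\le k\le T-1$. Then CBCP with a credit of $B$ trips is optimal if and only if*

$$\frac{\lambda_R}{\lambda_E}\le\rho_k^\star:=1-\frac{\mathbb E(\bar p-X_k)^+}{\bar p-m_k(\bar p)F_k(\bar p)}.$$

*The threshold lies in $(0,1)$, and the condition remains sufficient for $B\in\{k-1,k\}$.*

*Fix $F$ and $\bar p$, and let $T\to\infty$ with $k/T\to\zeta\in(\bar F(\bar p),1)$. Then $\rho_k^\star\to1-\alpha$, where $\alpha$ is the flat discount under which users take the express lane in a share $\zeta$ of periods.*

For example, suppose a 60% discount would deliver the agency's target usage. Over a long horizon, a plain credit is then the best of all programs when $\lambda_R/\lambda_E$ is below about $0.4$.

**Proposition 5.4.** *Under Assumption 1, DBCP with a discount $\alpha>0$ satisfying $(1-\alpha)\bar p>\underline v$ is optimal if and only if $\lambda_R=\lambda_E$.*

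For $\lambda_R>\lambda_E$, the improvement is a quantity discount, in the spirit of McAfee, McMillan and Whinston [15]. This is consistent with [5], which compares DBCP only with CBCP.

Letting $\bar p\to\infty$ gives a statement that does not involve tolls.

**Corollary 5.5.** *Let an agent have additive i.i.d. values for $T$ goods, with a hazard rate satisfying the conditions of Assumption 1 on all of $(\underline v,\infty)$. Consider any menu of lotteries with nonnegative prices and an option to opt out. Suppose it allocates $N\in[k-1,k]$ goods in expectation, where $1\le k\le T-1$. Then her expected utility is at most*

$$\mathbb E[X_1+\dots+X_{k-1}]+(N-k+1)\,\mathbb E[X_k].$$

*In particular, when $N=k$, letting her choose any $k$ goods for free is exactly optimal.*

### 5.4 Discussion and Future Research Directions

Within our model, the hybrid question of [5] has a definite answer. Take the usage generated by a credit as in Cor. 5.3, and suppose it is at most $T-1$. For $\rho\le\rho_k^\star$, no program improves on that credit. For $\rho_k^\star<\rho<1$, a tapered credit strictly improves on both CBCP and DBCP at that usage, and no program improves on it. For $\rho=1$, DBCP is optimal.

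Our results do not cover persistent private differences in VoT within a group, VoTs learned over time, nonstationary flows, or segment-by-segment lane choice. We also do not identify the optimal program when $\lambda_R>\lambda_E$. The bound on usage enters because Lemma A.2 requires $k<T$. We do not know whether Thm. 5.1 holds without it.

## 6 Conclusion

We compared credits and discounts with all subsidy programs without cash grants, on one express lane with stationary flows. Suppose VoTs are i.i.d. and satisfy Assumption 1, usage is at most $T-1$, and eligible users' costs are weighted at least as heavily as revenue. Then free trips followed by tapering discounts are exactly optimal. To administer this program, an agency needs only to count each user's trips.

## A Proof of the Main Lemma

Let $P_k=\binom Tk\bar F^kF^{T-k}$ and $R_k=\bar F_k/P_k$. The standard formulas for order statistics give $\bar F_k=\sum_{i\ge k}P_i$ and

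$$f_k=\frac{kP_k}m,\qquad f_{k+1}=\frac{(T-k)P_k}r,\qquad m_k=\frac{mR_k}k,\qquad m_{k+1}=\frac{r(R_k-1)}{T-k}. \tag{A.1}$$

The formulas involving $k+1$ require $k<T$. For such $k$, the identity $P_k'=f_{k+1}-f_k$ gives

$$R_k'=\frac{k(R_k-1)}m-\frac{(T-k)R_k}r=-\frac{k(T-k)}{mr}\,(m_k-m_{k+1}). \tag{A.2}$$

We work on the ordered set $x_1\ge\dots\ge x_T\ge\underline v$, where $X$ has density $\mathbf f(x)=T!\prod_jf(x_j)$. Throughout, $w$ is a bounded Lipschitz function on this set with $\partial_jw=0$ wherever $x_j>\bar p$. Statements about its derivatives hold almost everywhere.

In Lemmas A.1 and A.3, $L(x)=c-\sigma x$ is any affine function with $\sigma\ge0$. The functions $\phi_k$ and $\Sigma_k$, and the notion of criticality, refer to that $L$. Define

$$\mathcal D_Lw=w-\sum_jL(x_j)\,\partial_jw,\qquad \beta_k(p)=\bar F_k(p)\,\mathbb E[w(X)\mid X_k=p].$$

We write $\mathbb E[Z;\Omega]$ for $\mathbb E[Z\mathbf 1_\Omega]$.

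### A.1 Types Who Pay for Their Last Trip

**Lemma A.1.** *Let $1\le k<T$. Let $p$ be $k$-critical and $p'\ge p$ be $(k+1)$-critical, and set $\Omega=\{x_k\ge p,\ x_{k+1}<p'\}$. Suppose that on $\Omega$ we have $\partial_jw\le0$ for $j\le k$ and $\partial_jw\ge0$ for $j>k$. Then*

$$\mathbb E[\mathcal D_Lw;\Omega]\le\beta_k(p)-\beta_{k+1}(p').$$

*The same holds for $k=T$, with $\Omega=\{x_T\ge p\}$ and the last term omitted.*

*Proof.* Suppose first that $k<T$.

**Step 1: The vector field.** Define

$$A=\frac{k\phi_k}m=R_k-\frac{kL}m,\qquad C=-\frac{(T-k)\phi_{k+1}}r=\frac{(T-k)L}r-R_k+1.$$

By (A.2),

$$\frac{kC}m+\frac{(T-k)A}r=-R_k'. \tag{A.3}$$

On $\Omega$, let $a=\min\{x_k,p'\}$ and $b=\max\{x_{k+1},p\}$, so that $p\le b\le a\le p'$. Set

$$\eta^+=\frac{L(b)}{m(b)}-\int_b^a\frac Cm+\frac{A(p)}k\,\mathbf 1\{x_{k+1}<p\},$$

$$\eta^-=\frac{L(a)}{r(a)}+\int_b^a\frac Ar-\frac{C(p')}{T-k}\,\mathbf 1\{x_k>p'\}.$$

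Let $\Lambda_j=m(x_j)\,\eta^+$ for $j\le k$, and $\Lambda_j=r(x_j)\,\eta^-$ for $j>k$.

**Step 2: Integration by parts.** We have $(mf)'=-f$ and $(rf)'=f$. Also,

$$m(x_k)\,\partial_k\eta^+=-C(a)\mathbf 1\{x_k<p'\},\qquad r(x_{k+1})\,\partial_{k+1}\eta^-=-A(b)\mathbf 1\{x_{k+1}>p\}.$$

Using (A.3), we obtain

$$\begin{aligned}
-\frac{\operatorname{div}(\mathbf f\Lambda)}{\mathbf f}&=k\eta^+-(T-k)\eta^-+C(a)\mathbf 1\{x_k<p'\}+A(b)\mathbf 1\{x_{k+1}>p\}\\
&=\Big(\frac{kL(b)}{m(b)}+A(b)\Big)+\Big(C(a)-\frac{(T-k)L(a)}{r(a)}\Big)+\int_b^aR_k'\\
&=R_k(b)+\big(1-R_k(a)\big)+\big(R_k(a)-R_k(b)\big)=1.
\end{aligned}$$

The components $j\le k$ can jump only across $\{x_{k+1}=p\}$, and the others only across $\{x_k=p'\}$. These jumps are tangential, so they contribute no divergence.

The boundary fluxes are as follows.

- On a face $x_j=x_{j+1}$ with $j\ne k$, we have $\Lambda_j=\Lambda_{j+1}$, so there is no flux.
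- On the face $x_k=x_{k+1}\in(p,p')$, both $\Lambda_k$ and $\Lambda_{k+1}$ equal $L(x_k)$, so again there is no flux.
- The flux vanishes at $x_T=\underline v$ and as $x_1\to\infty$, because $rf=F$ and $mf=\bar F$.
- On $x_k=p$, we have $\Lambda_k=L(p)+\phi_k(p)=m_k(p)$.
- On $x_{k+1}=p'$, we have $\Lambda_{k+1}=L(p')+\phi_{k+1}(p')=m_{k+1}(p')$.

Since $p\le p'$, the last two faces are entire slices of the ordered set. The divergence theorem gives

$$\mathbb E[\mathcal D_Lw;\Omega]=\beta_k(p)-\beta_{k+1}(p')+\sum_j\mathbb E\big[(\Lambda_j-L(X_j))\,\partial_jw;\Omega\big].$$

It remains to show that each term of the sum is nonpositive.

**Step 3: Signs.** Since $L(p')\ge m_{k+1}(p')>0$, the function $L$ is positive on $[0,p']$. Hence $L/r$ is nonincreasing on $(\underline v,p']$.

Suppose $p=\bar p$, so that $p'=\bar p$ too. For $j\le k$ we have $\partial_jw=0$. For $j>k$, the inequality $C(\bar p)\ge0$ gives $\eta^-\le L(\bar p)/r(\bar p)\le L(x_j)/r(x_j)$, as required.

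Now suppose $p<\bar p$. By criticality and Lemma 4.1, $\phi_{k+1}'\ge\phi_k'\ge0$ on $[p,\infty)$. Moreover, $\phi_k(p)=0$ and $\phi_{k+1}(p')\le0$. So on $[p,p']$, the function $A$ is nonnegative and nondecreasing, while $C$ is nonnegative and nonincreasing. By (A.3), on this interval,

$$k\Big(\frac Lm\Big)'=R_k'-A'\le-\frac{kC}m,\qquad (T-k)\Big(\frac Lr\Big)'=R_k'+C'\le-\frac{(T-k)A}r.$$

Integrating from $b$ to $a$ yields $\eta^+\ge L(a)/m(a)$ and $\eta^-\le L(b)/r(b)$.

For $j>k$ we have $x_j\le b$, and therefore $\Lambda_j\le L(x_j)$.

For $j\le k$ we have $x_j\ge a$. The convex function $x\mapsto m(x)L(a)/m(a)-L(x)$ vanishes at $a$. Its derivative there is

$$\sigma+L(a)\frac{m'(a)}{m(a)}\ \ge\ \sigma+m_k(a)\frac{m'(a)}{m(a)}\ \ge\ \sigma+m_k'(a)=\phi_k'(a)\ge0. \tag{A.4}$$

The first inequality uses $L(a)\le m_k(a)$. The second uses that $m_k/m$ is nonincreasing. Hence $\Lambda_j\ge L(x_j)$.

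**The case $k=T$.** Take $\Lambda_j=m(x_j)/T$. Then $-\operatorname{div}(\mathbf f\Lambda)=\mathbf f$. The only flux is through $x_T=p$, where $\Lambda_T=m_T(p)$. If $p=\bar p$, then $\nabla w=0$ on $\Omega$. Otherwise $1/T=L(p)/m(p)$, and (A.4) with $a=p$ gives $\Lambda_j\ge L(x_j)$ for all $j$. ∎

### A.2 An Inequality for Order Statistics

**Lemma A.2.** *For $1\le k<T$ and $x>\underline v$,*

$$\big(1+x\gamma(x)\big)\,F_k(x)\,\bar F_k(x)\le f_k(x)\int_0^x\bar F_k.$$

*Proof.* Outside integrals, all functions are evaluated at $x$.

**Step 1: A binomial inequality.** We claim that

$$F_k\bar F_k\le\frac34\,kP_k\sum_{j=k}^T\frac{F_j}j. \tag{A.5}$$

The left side equals $\sum_{j'<k\le j}P_jP_{j'}$. Group its terms according to $j+j'=k+l$, where $0\le l\le T-1$.

Fix $l$ and let $i=\max\{k,l+1\}$. The smallest $j$ in this group is $i$, and the corresponding term is

$$P_kP_l\,\frac{k(T-i+1)}{i(T-k+1)}.$$

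Throughout the group, $j\ge i$ and $j'\le i-1$. Passing from $(j,j')$ to $(j+1,j'-1)$ therefore multiplies the term by

$$\frac{(T-j)j'}{(j+1)(T-j'+1)}\le\frac{(T-i)(i-1)}{(i+1)(T-i+2)}=1-\frac{2(T+1)}{(i+1)(T-i+2)}.$$

Summing the geometric series, the group's total is at most

$$kP_kP_l\,(T-i+1)\cdot\frac{T-i+2}{T-k+1}\cdot\frac{i+1}{2i(T+1)}.$$

The first fraction is at most $3/2$, because $i\ge k$ and $k<T$. The second is at most $1/(T+i)$, because $(i-1)(T-i)\ge0$. The inequality between arithmetic and harmonic means gives

$$\frac{2(T-i+1)}{T+i}\le\sum_{j=i}^T\frac1j.$$

So the group's total is at most $\frac34kP_kP_l\sum_{j=i}^T1/j$. Summing over $l$ and using $F_j=\sum_{l<j}P_l$ proves (A.5).

**Step 2: The hazard rate is nondecreasing.** The function $H=-\log\bar F$ is convex on $[0,\infty)$, with $H(0)=0$. Since $f_j=jP_jh$,

$$\sum_{j=k}^T\frac{F_j}j=\int_0^x\bar F_kh=\mathbb E\,H(\min\{X_k,x\})\le\frac Hx\,\mathbb E\min\{X_k,x\}=\frac Hx\int_0^x\bar F_k. \tag{A.6}$$

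**Step 3: The hazard rate is log-concave.** We claim that

$$(1+x\gamma)\,\frac Hx\le\frac43\,h. \tag{A.7}$$

If $\gamma=0$, this follows from $H\le xh$. Otherwise let $s=x\gamma$. Log-concavity gives $h(z)\le h(x)e^{-\gamma(x)(x-z)}$, and so

$$H\le h\,\frac{1-e^{-s}}\gamma. \tag{A.8}$$

It now suffices to show that $(1+s)(1-e^{-s})\le4s/3$, or equivalently that $(3-s)e^s\le3+3s$. Indeed,

$$(3-s)e^s=\sum_{n\ge0}\frac{(3-n)s^n}{n!}\le3+2s+s\Big(\frac s2-\frac{s^3}{24}\Big)\le3+2s+\frac23s.$$

Combining (A.5), (A.6) and (A.7) with $f_k=kP_kh$ proves the lemma. ∎

### A.3 Types Who Take Only Free Trips

**Lemma A.3.** *Let $1\le k<T$ and $p\in(\underline v,\bar p]$ satisfy $\phi_k(p)\le0$ and $\Sigma_k(p)=0$. Suppose that on $\{x_k<p\}$ we have $w\le x\cdot\nabla w$, with $\partial_jw\le0$ for $j<k$ and $\partial_jw\ge0$ for $j>k$. Then*

$$\mathbb E[\mathcal D_Lw;X_k<p]\le-\beta_k(p).$$

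*Proof.* **Step 1: The multiplier.** The convex function $\phi_k$ tends to $+\infty$ at $\underline v$ and is nonpositive at $p$. So there is $z\le p$ with $\phi_k>0$ on $(\underline v,z)$ and $\phi_k\le0$ on $[z,p]$. Since $\Sigma_k(0)=\Sigma_k(p)=0$, it follows that $\Sigma_k\ge0$ on $[0,p]$.

Because $L(p)\ge m_k(p)>0$, the function $L$ is positive on $[0,p]$. Hence $L/m_k$ is quasi-concave on $(\underline v,p]$. It is below one on $(\underline v,z)$ and equals one at $z$, so it is nondecreasing on $(\underline v,z]$.

Now $\Sigma_k'=1$ below $\underline v$, and $\Sigma_k'=\bar F_k(1-L/m_k)$ above it. Thus $\Sigma_k$ is concave on $[0,z]$. It is nonnegative and nonincreasing on $[z,p]$. Therefore $S(a)=\Sigma_k(a)/a$ is nonincreasing on $(0,p]$.

On $(\underline v,p]$, define

$$\kappa=-\frac{S'}{f_k}\ge0,\qquad \psi=\frac{\bar F_k-S}{f_k}.$$

Using $S+aS'=\bar F_k-Lf_k$, we obtain

$$\psi(a)+a\kappa(a)=L(a),\qquad (\psi f_k)'=-(1-\kappa)f_k,\qquad \psi(p)f_k(p)=\bar F_k(p). \tag{A.9}$$

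**Step 2: Bounds on $\psi$.** We have

$$I(a):=a\,\psi(a)f_k(a)=a\bar F_k(a)-\Sigma_k(a)=\int_0^a\big(c-(1+\sigma)x\big)f_k(x)\,dx.$$

The integrand changes sign at most once, from positive to negative. Since $I(p)=p\bar F_k(p)>0$, we get $\psi\ge0$.

Let $\mu=\int_0^a\bar F_k$ and $\nu=\int_0^axf_k(x)\,dx=\mu-a\bar F_k(a)$. The inequality $\Sigma_k(a)\ge0$ gives $cF_k(a)\le\mu+\sigma\nu\le(1+\sigma)\mu$. Therefore

$$I(a)=cF_k(a)-(1+\sigma)\nu\le cF_k(a)\Big(1-\frac\nu\mu\Big)=\frac{c\,a\,F_k(a)\bar F_k(a)}\mu.$$

Since $c=L(0)>0$, Lemma A.2 yields $\psi(a)(1+a\gamma(a))\le c$. By (A.9), $a(\kappa+\sigma)=c-\psi$. We conclude that

$$0\le\psi\le c,\qquad \kappa+\sigma\ge\gamma\psi. \tag{A.10}$$

**Step 3: A pointwise bound.** Write $a=x_k$, and evaluate $\kappa$, $\psi$ and $\gamma$ at $a$. Let $\xi_j=m(x_j)/m(a)$ for $j\le k$, and $\xi_j=r(x_j)/r(a)$ for $j>k$. By Lemma 4.1, each $\xi_j$ lies in $[0,1]$.

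Add the nonnegative quantity $\kappa\,(x\cdot\nabla w-w)$ to $\mathcal D_Lw$. By (A.9),

$$\mathcal D_Lw\le(1-\kappa)w-\psi\,\xi\cdot\nabla w+\sum_j\Gamma_j\,\partial_jw,\qquad \Gamma_j=(\kappa+\sigma)(x_j-a)+\psi(\xi_j-1).$$

We have $\Gamma_k=0$, and $\Gamma_j\le0$ for $j>k$. For $j<k$, convexity of $m$ gives $\xi_j-1\ge-\gamma\,(x_j-a)$, so $\Gamma_j\ge0$ by (A.10). Hence $\sum_j\Gamma_j\partial_jw\le0$.

**Step 4: Integration.** Given $X_k=a$, the higher values can be written as $\bar F^{-1}(U_j\bar F(a))$ and the lower values as $F^{-1}(U_jF(a))$. Here the $U_j$ are independent uniform variables, sorted within each block. With the $U_j$ held fixed, coordinate $j$ moves with $a$ at speed $\xi_j$.

Thus $\bar w(a)=\mathbb E[w\mid X_k=a]$ is Lipschitz, with $\bar w'(a)=\mathbb E[\xi\cdot\nabla w\mid X_k=a]$ almost everywhere. For $a_0\in(\underline v,p)$, Step 3 and (A.9) give

$$\mathbb E[\mathcal D_Lw;\,a_0<X_k<p]\le-\int_{a_0}^p(\psi f_k\bar w)'=-\beta_k(p)+\psi(a_0)f_k(a_0)\bar w(a_0).$$

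Let $a_0\downarrow\underline v$. The functions $\psi$ and $\bar w$ are bounded, and $f_k(a_0)\to0$ by Lemma 4.1(3). So the last term vanishes. ∎

Lemma A.3 needs the agency to be indifferent between giving trip $k$ away and charging $p$ for it. The next lemma removes this requirement by placing $L$ between two such cases.

**Lemma A.4.** *Let $c\ge c_{T-1}$, and let $L$, $K$ and $p=p_{K+1}$ be as in Sec. 4.2. Suppose that on $\{x_{K+1}<p\}$ we have $w\le x\cdot\nabla w$, with $\partial_jw\le0$ for $j\le K$ and $\partial_jw\ge0$ for $j>K$. Then*

$$\mathbb E[\mathcal D_Lw;X_{K+1}<p]\le-\beta_{K+1}(p). \tag{A.11}$$

*Proof.* Write $k=K+1$, so $k<T$. Hold $w$ and $p$ fixed. Call an affine function *good* if (A.11) holds with it in place of $L$. The good functions form a convex set.

**Step 1: A good function below $L$.** For $s\ge0$, let $L^s$ be the affine function of slope $-s$ for which $\Sigma_k(p)=0$. Its value at $p$ is

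$$L^s(p)=\frac{\int_0^p\bar F_k-s\,\mathbb E(p-X_k)^+}{F_k(p)}.$$

This decreases linearly in $s$. At $s=0$ it is at least $m_k(p)$, because $m_k$ is nonincreasing. So $L^{s_1}(p)=m_k(p)$ for some $s_1\ge0$.

Let $L_1=L^{\min\{\sigma,s_1\}}$. Then $L_1(p)\ge m_k(p)$, so $L_1$ is good by Lemma A.3.

The affine function $D=L-L_1$ is nonincreasing. Under $L$, the point $p$ is a $k$-critical minimizer of $\Sigma_k$. From $\Sigma_k(p)\le0$ we get $L(p)\ge L^\sigma(p)$. From $\phi_k(p)\le0$ we get $L(p)\ge L^{s_1}(p)$. Thus $D(p)\ge0$. If $p<\bar p$, then $L(p)=m_k(p)\le L_1(p)$, so $D(p)=0$.

If $D\equiv0$, we are done. Otherwise $D>0$ on $[0,p)$. If $K=0$, then on $\{x_1<p\}$ we have

$$\mathcal D_Lw=\mathcal D_{L_1}w-\sum_jD(x_j)\,\partial_jw\le\mathcal D_{L_1}w,$$

and we are done again.

**Step 2: A good function above $L$.** Suppose $K\ge1$. Under $L$, zero minimizes $\Sigma_K$, so the ratio $\Sigma_K(x)/\int_0^xDf_K$ is nonnegative on $(\underline v,p]$.

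Its numerator is at least $(m_K(x)-c)F_K(x)$, and its denominator is at most $D(0)F_K(x)$. The ratio therefore tends to infinity as $x\downarrow\underline v$. So it attains a minimum $\theta\ge0$ at some $\hat p\in(\underline v,p]$.

Let $L_2=L+\theta D$, which is nonincreasing. Under $L_2$, the following hold.

- The point $p$ is still $k$-critical. This is because $D'\le0$ and $D(p)\ge0$, with $D(p)=0$ if $p<\bar p$.
- We have $\Sigma_K\ge0$ on $[0,p]$, and $\Sigma_K(\hat p)=0$.
- The point $\hat p$ is $K$-critical. If $\hat p<p$, it is an interior local minimizer of $\Sigma_K$. If $\hat p=p$, then $\phi_K(p)\le0$, so $\phi_k(p)<0$, which forces $p=\bar p$.

Split $\{x_k<p\}$ into $\{x_K<\hat p\}$ and $\{x_K\ge\hat p,\ x_k<p\}$. Apply Lemma A.3 to the first part and Lemma A.1 to the second, both with index $K$ and the function $L_2$. The terms $\beta_K(\hat p)$ cancel, so $L_2$ is good.

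It follows that $L=(L_2+\theta L_1)/(1+\theta)$ is good. ∎

### A.4 Proof of Lemma 5.2

Let $u\in\mathcal U$. Averaging over permutations of the periods preserves $J$, so we may take $u$ to be symmetric. It suffices to compare $u$ with the candidate $u^\star(x)=\sum_k(x_k-p_k)^+$.

Let $w=u-u^\star$. By (3.1), $w$ is Lipschitz and depends only on $x\wedge\bar p$. Hence it is bounded, and $\partial_jw=0$ where $x_j>\bar p$.

By Lemma 4.2, $x_k-p_k$ is nonincreasing in $k$. So the ordered set is partitioned into

$$\Omega_K=\{x_{K+1}<p_{K+1}\},\qquad \Omega_k=\{x_k\ge p_k,\ x_{k+1}<p_{k+1}\}\ \ (K<k<T),\qquad \Omega_T=\{x_T\ge p_T\}.$$

On $\Omega_k$ we have $\partial_ju^\star=\mathbf 1\{j\le k\}$. Since $\nabla u\in[0,1]^T$, it follows that $\partial_jw\le0$ for $j\le k$ and $\partial_jw\ge0$ for $j>k$. On $\Omega_K$, the function $u^\star$ is linear, so $x\cdot\nabla w-w=x\cdot\nabla u-u\ge0$.

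Apply Lemma A.4 on $\Omega_K$ and Lemma A.1 on the other regions. This gives

$$J(u)-J(u^\star)=\mathbb E[\mathcal D_Lw]\le-\beta_{K+1}(p_{K+1})+\sum_{k=K+1}^{T-1}\big(\beta_k(p_k)-\beta_{k+1}(p_{k+1})\big)+\beta_T(p_T)=0.\qquad∎$$

## B Sec. 4 Proofs

### B.1 Proof of Lemma 4.1

The function $m=1/h$ is nonincreasing and log-convex, hence convex.

Let $H=-\log\bar F$. Inequality (A.8), which uses only log-concavity of $h$, gives $\gamma H\le h$. This also holds when $\gamma=0$. Since $F\le H$, we obtain $(\log r)'=h/F-\gamma\ge0$.

Let $\omega=\bar F/F$, which decreases strictly from $+\infty$. By (A.1),

$$m_k=m\sum_{i=0}^{T-k}e_{k,i}\,\omega^i,\qquad e_{k,i}=\frac1k\prod_{j=1}^i\frac{T-k-j+1}{k+j}.$$

These coefficients are positive and strictly decreasing in $k$, with the convention $e_{k+1,T-k}=0$.

Since $m\omega'=-\omega(1+\omega)$, we have

$$(m\omega^i)'=m'\omega^i-i\,\omega^i(1+\omega).$$

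This is nonpositive and nondecreasing, so each $m\omega^i$ is convex and nonincreasing. For $i\ge1$, the function $m\omega^i$ is strictly decreasing and tends to infinity at $\underline v$. Parts 2 and 3 follow from the displayed expansion of $m_k$. ∎

### B.2 Proof of Lemma 4.2

For $x>\underline v$, write $\Sigma_k(x)=F_k(x)(G_k(x)-c)$, where

$$G_k(x)=\frac{\int_0^x\bar F_k}{F_k(x)}+\sigma\,\mathbb E[X_k\mid X_k\le x].$$

Let $c_k$ be the infimum of $G_k$ over $(\underline v,\bar p]$. Then zero minimizes $\Sigma_k$ exactly when $c\le c_k$.

For $k<T$, the infimum is attained, since $G_k\ge m_k$ and $m_k\to\infty$ at $\underline v$. Also $G_k>G_{k+1}$, because $F_k<F_{k+1}$ and $f_k/f_{k+1}$ is increasing. Hence $c_k>c_{k+1}$.

Now let $c\ge c_{T-1}$, so that $c>c_T$. It follows that a nonzero minimizer $p$ of $\Sigma_k$ exists exactly when $c\ge c_k$. It satisfies $\Sigma_k(p)\le0$, so $p>\underline v$. The first- and second-order conditions make it $k$-critical.

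For uniqueness, we first note that $\phi_k<0$ somewhere in $(\underline v,p)$. For $k<T$, this holds because $\Sigma_k$ is positive just above zero. For $k=T$, it holds because $\Sigma_T(p)<0$. If $p<\bar p$, convexity then gives $\phi_k>0$ on $(p,\bar p]$. So no minimizer exceeds $p$, which proves uniqueness.

For the ordering, if $p_{k+1}=0$, then $c<c_k$ and $p_k=0$. If $0<p_{k+1}<\bar p$, then $\phi_k>\phi_{k+1}\ge0$ on $[p_{k+1},\bar p]$. No point of this interval is $k$-critical, so $p_k<p_{k+1}$. The case $p_{k+1}=\bar p$ is immediate. ∎

### B.3 Proof of Prop. 4.3

By (3.2) and Lemma 4.2, the usages of the candidates for $c$ form the compact interval

$$\mathcal N(c)=\sum_k\operatorname{conv}\{\bar F_k(p):p\text{ minimizes }\Sigma_k\}.$$

Each $\Sigma_k$ is jointly continuous in $(p,c)$, so $\mathcal N$ has a closed graph. Its image over any compact interval of multipliers is therefore an interval.

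At $c=c_{T-1}$, the candidate with $B=T-1$ has usage at least $T-1$.

For large $c$, we have $c>c_1$ and $\phi_k(\bar p)<0$ for all $k$. The uniqueness argument in App. B.2 then forces $p_k=\bar p$ for all $k$. So $\mathcal N(c)=\{T\bar F(\bar p)\}$. ∎

## C Sec. 5.3 Proofs

A term $(X_k-p)^+$ contributes $\bar F_k(p)$ to $N$. Its contribution to $W$ is

$$W_k(p)=\mathbb E[X_k-(1-\rho)p;\ X_k>p],\qquad\text{with}\quad W_k'(p)=-f_k(p)\big(\rho p+(1-\rho)m_k(p)\big)\ \text{ for }p>\underline v. \tag{C.1}$$

### C.1 Proof of Cor. 5.3

Since $m_k$ is strictly decreasing,

$$\bar p-\mathbb E(\bar p-X_k)^+=\int_0^{\bar p}\bar F_k>m_k(\bar p)F_k(\bar p).$$

Hence $\rho_k^\star\in(0,1)$. Next,

$$W_k(0)-W_k(\bar p)=\bar pF_k(\bar p)-\mathbb E(\bar p-X_k)^++(1-\rho)\,\bar p\,\bar F_k(\bar p).$$

So the condition $\rho\le\rho_k^\star$ is equivalent to

$$\rho\bar p+(1-\rho)m_k(\bar p)\le\frac{W_k(0)-W_k(\bar p)}{F_k(\bar p)}. \tag{C.2}$$

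**Sufficiency.** Suppose (C.2) holds. Choose $c$ so that $\Sigma_k(\bar p)=0$. Then $(1-\rho)c$ equals the right side of (C.2), so $\phi_k(\bar p)\le0$.

As in Step 1 of Lemma A.3, $\Sigma_k\ge0$ on $[0,\bar p]$. Hence $c=c_k$ and $p_k=\bar p$. By Lemma 4.2, $K=k-1$ and $p_j=\bar p$ for all $j\ge k$. The candidates for $c$ are thus the CBCP policies with $B\in[k-1,k]$. They are optimal by Lemma 5.2.

**Necessity.** Suppose (C.2) fails and $k-1<B<k$. Let $u_p$ be the tapered credit with $k-1$ free trips, price $p$ for trip $k$, and price $\bar p$ afterwards. CBCP is a mixture of $u_0$ and $u_{\bar p}$, both with positive weight.

Take $p$ slightly below $\bar p$. By (C.1), the point $(N(u_p),W(u_p))$ lies strictly above the chord joining the points of $u_{\bar p}$ and $u_0$. Remove from the mixture a small part whose average usage is $N(u_p)$, and replace it with $u_p$. This preserves $N$ and raises $W$.

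**The limit.** Let $v_\zeta=\bar F^{-1}(\zeta)<\bar p$, so that $1-\alpha=v_\zeta/\bar p$. Since $X_k\to v_\zeta$ in probability, $\mathbb E(\bar p-X_k)^+\to\bar p-v_\zeta$.

At $\bar p$ and for $i\ge k$, we have $P_{i+1}/P_i\le(T-k)\,\omega(\bar p)/(k+1)$. This bound has a limit below one, because $\zeta>\bar F(\bar p)$. So $R_k(\bar p)$ stays bounded, and $m_k(\bar p)\to0$ by (A.1). Therefore $\rho_k^\star\to v_\zeta/\bar p$. ∎

### C.2 Proof of Prop. 5.4

Optimality at $\rho=1$ was shown in the proof of Thm. 5.1, by an argument that needs no bound on usage. Let $\rho\ne1$ and $p=(1-\alpha)\bar p\in(\underline v,\bar p)$.

Consider the menu that charges $\Delta(s_1+\dots+s_n)$ for any $n$ trips. Suppose every $s_k$ is within a small $\delta$ of $p$. We do not require the $s_k$ to be ordered.

Unless two of her values are within $\delta$ of $p$, a user takes trip $k$ exactly when $X_k>s_k$. The exceptional event has probability $O(\delta^2)$. On it, her usage, payment and value differ from this rule by bounded amounts. Hence

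$$N=\sum_k\bar F_k(s_k)+O(\delta^2),\qquad W=\sum_kW_k(s_k)+O(\delta^2).$$

Set $s_1=p-\varepsilon/f_1(p)$, and $s_k=p$ for $1<k<T$. Usage is continuous in the prices, so some $s_T=p+\varepsilon/f_T(p)+o(\varepsilon)$ restores the original usage. By (C.1), $W$ changes by

$$\varepsilon\,(1-\rho)\big(m_1(p)-m_T(p)\big)+o(\varepsilon).$$

Since $m_1(p)>m_T(p)$, this is positive for small $\varepsilon$ with the sign of $1-\rho$. ∎

### C.3 Proof of Cor. 5.5

Let $\tilde u$ be the agent's indirect utility from the menu. For $\bar p>\underline v$, define

$$u(v)=\tilde u(v\wedge\bar p)+\sum_t(v_t-\bar p)^+.$$

This belongs to $\mathcal U$ with $\Delta=1$, since we may discard items priced above $T\bar p$ and take the closure of the rest.

Take $\rho=0$, which is below $\rho_k^\star$. By App. C.1, CBCP with $B=k-1$ is a candidate for $c=\mathbb E\min\{X_k,\bar p\}/F_k(\bar p)$. Lemma 5.2 gives

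$$\mathbb E\,u(V)-cN(u)\le\sum_{j<k}(\mathbb EX_j-c)+\sum_{j\ge k}\mathbb E[X_j-\bar p-c;\ X_j>\bar p].$$

Let $\bar p\to\infty$. Then $c\to\mathbb EX_k$, and the last sum tends to zero. Since $u=\tilde u$ on $[0,\bar p]^T$, dominated convergence gives $\mathbb E\,u(V)\to\mathbb E\,\tilde u(V)$ and $N(u)\to N$. Rearranging proves the bound. ∎
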